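# Failure and Recovery of the Interval-Passing Algorithm: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short analysis of the Interval-Passing Algorithm (IPA) for the exact recovery, in finitely many iterations, of non-negative signals from noise-free measurements by a non-negative matrix. The sets of inexact bounds evolve under one monotone map $F$ on sets of variable nodes, and the IPA fails if and only if the support contains a nonempty set $T$ with $T\subseteq F(F(T))$. This gives proofs of a few lines, at full strength, of the stopping-set failure theorem of Ravanmehr, Danjean, Vasić and Declercq and of its sharpening by Yakimenka and Rosnes. The two recovery theorems of Ravanmehr *et al.* cannot be proved as stated. The first was known to be false, and we refute the second with a $(3,4)$-regular matrix without 4-cycles. We prove both by a single argument under the added hypothesis that every variable node outside the minimal stopping set is adjacent to a zero measurement node.**

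***Index Terms*—Compressed sensing, interval-passing algorithm, message passing, stopping sets, termatiko sets.**

## I. Introduction

Compressed sensing [1] asks for a sparse vector $\mathbf x$ given a short vector of measurements $\mathbf y=A\mathbf x$. When $\mathbf x$ and $A$ are non-negative, each measurement turns lower bounds on some entries of $\mathbf x$ into an upper bound on another entry, and conversely. The Interval-Passing Algorithm (IPA) repeats this exchange. Chandar *et al.* [2] studied it for binary matrices, as a variant of the counter-braid decoder of Lu *et al.* [3].

Ravanmehr, Danjean, Vasić and Declercq [4] extended the IPA to non-negative matrices and stated three theorems for the binary case. Their Theorem 1, taken from Krishnan *et al.* [5], says that the IPA fails when the support of $\mathbf x$ contains a stopping set. Their Theorems 2 and 3 give sufficient conditions for recovery when the support lies inside a minimal stopping set. Yakimenka and Rosnes [6], [7] later disproved Theorem 2 and left the correctness of Theorem 3 as an open problem. They also sharpened Theorem 1: failure occurs exactly when the support contains a nonempty *termatiko set*.

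That analysis is the closest to ours. It consists of an induction that reduces to binary matrices and signals, a second induction with a case analysis of the message values, and a third induction that compares the runs on two signals [7, Thms. 1–3, Lemma 1]. In the arXiv version, whose numbering we use, the proof of the final equivalence is written out only in the direction from a termatiko set to failure.

In this paper, one recursion on sets replaces these three steps. It proves [4, Thm. 1] for all non-negative matrices, and both directions of the characterization in [7]. We do not prove [4, Thms. 2 and 3] as stated, because both are false. We give a counterexample to the two of them, which answers the question in [7]. We then prove them under an added hypothesis on the variable nodes outside the stopping set. The proofs use no result from the literature.

Several ingredients are borrowed. Chandar *et al.* follow the sets of inexact bounds and prove one-sided inclusions for them [2, proof of Thm. 4.1]. The substitution and the exactness test behind our Lemma 1 appear in the proof of [7, Thm. 1]. The stopping set used in our Theorem 3 is the one that [7] attaches to a termatiko set. Passing to the largest fixed point is the classical argument for the erasure decoder [8]. Our contribution is the formulation $T\subseteq F(F(T))$ with the shorter proofs it allows, the corrected recovery theorem, and the counterexample to [4, Thm. 3].

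Section II fixes the notation. Section III describes the algorithm and derives the recursion. Section IV proves the failure and recovery theorems, Section V gives the counterexample, and Section VI concludes.

## II. Preliminaries

### A. Measurements and Tanner Graphs

Throughout, $A=(a_{cv})$ is a non-negative $m\times n$ matrix with no zero column, $\mathbf x\in\mathbb R^n_{\ge0}$, and $\mathbf y=A\mathbf x$. The columns form the set $V$ of *variable nodes*, and the rows are the *measurement nodes*. In the Tanner graph, $c$ and $v$ are adjacent when $a_{cv}>0$. We write $\mathcal N(\cdot)$ for the neighbors of a node or of a set. A node is *zero* if its value, $x_v$ or $y_c$, is zero. The support of the signal is
$$P=\{v\in V: x_v>0\}.$$
A matrix is *$(d_v,d_c)$-regular* if all variable nodes have degree $d_v$ and all measurement nodes have degree $d_c$.

### B. Stopping Sets

**Definition 1 [8]:** *A set $T\subseteq V$ is a stopping set if each node of $\mathcal N(T)$ has at least two neighbors in $T$. A nonempty stopping set is minimal if no nonempty proper subset of it is a stopping set.*

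For $X\subseteq V$, put
$$F(X)=\{v\in V:\ \text{every } c\in\mathcal N(v) \text{ has a neighbor in } X\setminus\{v\}\},$$
and write $F^2(X)=F(F(X))$. The map $F$ is monotone: $X\subseteq Y$ implies $F(X)\subseteq F(Y)$. In this notation, $T$ is a stopping set exactly when $T\subseteq F(T)$.

## III. Interval-Passing Algorithm

### A. Description of the Algorithm

At iteration $l\ge1$, the IPA holds an interval $[\mu_v^{(l)},M_v^{(l)}]$ for each $v\in V$. Starting from $\boldsymbol\mu^{(0)}=\boldsymbol\mu^{(1)}=\mathbf 0$, it computes
$$M_v^{(l+1)}=\min_{c\in\mathcal N(v)}\frac1{a_{cv}}\Big(y_c-\sum_{u\ne v}a_{cu}\mu_u^{(l)}\Big),\qquad l\ge0,\tag{1}$$
$$\mu_v^{(l+1)}=\max\Big\{0,\ \max_{c\in\mathcal N(v)}\frac1{a_{cv}}\Big(y_c-\sum_{u\ne v}a_{cu}M_u^{(l)}\Big)\Big\},\qquad l\ge1.\tag{2}$$
These are the rules [4, (3)–(6)] with the measurement-to-variable messages substituted in. The message from $v$ to $c$ in [4] is $a_{cv}$ times the interval of $v$. The vector $\boldsymbol\mu^{(0)}$ only serves to make the initialization $M_v^{(1)}=\min_c y_c/a_{cv}$ a case of (1).

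The estimate of the signal is the vector of lower bounds. The IPA *recovers* $\mathbf x$ if $\boldsymbol\mu^{(l)}=\mathbf x$ for some $l$, and *fails* otherwise.

### B. The Inexact Bounds

Let
$$D_l=\{v:\mu_v^{(l)}<x_v\},\qquad U_l=\{v:M_v^{(l)}>x_v\}.$$

**Lemma 1:** *For $l\ge1$ we have $\boldsymbol\mu^{(l)}\le\mathbf x\le\mathbf M^{(l)}$. Moreover, $D_0=D_1=P$, and*
$$U_{l+1}=F(D_l)\quad(l\ge0),\qquad D_{l+1}=P\cap F(U_l)\quad(l\ge1).\tag{3}$$

*Proof:* Put $\Phi(\mathbf z)_v=\min_{c\in\mathcal N(v)}\sum_{u\ne v}(a_{cu}/a_{cv})z_u$. Substituting $\mathbf y=A\mathbf x$ into (1) and (2) gives, entrywise,
$$\mathbf M^{(l+1)}-\mathbf x=\Phi\big(\mathbf x-\boldsymbol\mu^{(l)}\big),\qquad \mathbf x-\boldsymbol\mu^{(l+1)}=\min\big\{\mathbf x,\ \Phi\big(\mathbf M^{(l)}-\mathbf x\big)\big\}.\tag{4}$$
Let $\mathbf z\ge\mathbf 0$. Then $\Phi(\mathbf z)\ge\mathbf 0$, and $\Phi(\mathbf z)_v>0$ exactly when each sum in the minimum has a positive term. Thus $\operatorname{supp}\Phi(\mathbf z)=F(\operatorname{supp}\mathbf z)$. Since the initial lower error is $\mathbf x\ge\mathbf 0$, all the errors in (4) are non-negative. Taking supports gives (3). ■

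In particular, if all lower bounds are exact, then all upper bounds are exact one iteration later, because $F(\emptyset)=\emptyset$.

## IV. Analysis

We begin with the failure theorem of [4] and [5], here for any non-negative matrix.

**Theorem 1:** *If $P$ contains a nonempty stopping set $T$, then $\mu_v^{(l)}<x_v<M_v^{(l)}$ for all $v\in T$ and $l\ge1$. Hence the IPA fails.*

*Proof:* We have $T\subseteq P$ and $T\subseteq F(T)$. By (3), if $T$ lies in one of $D_l$ and $U_l$, then it lies in the other at the next iteration. It lies in $D_0$ and $D_1$, so it lies in all these sets. ■

For binary $A$, the same induction applied to (4) keeps both errors on $T$ at least $\min_{u\in T}x_u$, so there is no convergence in the limit either. For weighted matrices, the restriction to finitely many iterations matters. If $A$ has rows $(1,\tfrac12)$ and $(\tfrac12,1)$, then $\Phi(z_1,z_2)=(z_2,z_1)/2$. The errors tend to zero, although $V$ is a stopping set.

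A lower bound affects the lower bounds only after two iterations. So the argument needs less than $T\subseteq F(T)$, and the weaker condition turns out to be exact.

**Definition 2:** *A set $T\subseteq V$ is a two-step stopping set if $T\subseteq F^2(T)$.*

**Theorem 2:** *Let $T^*$ be the union of all two-step stopping sets contained in $P$. Then $T^*$ is a two-step stopping set, and $T^*\subseteq D_l$ for all $l$, with equality for $l\ge2|P|$. Hence the IPA fails if $P$ contains a nonempty two-step stopping set, and otherwise it recovers $\mathbf x$ by iteration $2|P|$.*

*Proof:* By Lemma 1,
$$D_0=D_1=P,\qquad D_{l+2}=P\cap F^2(D_l).\tag{5}$$
If a two-step stopping set $T\subseteq P$ lies in $D_l$, then it lies in $D_{l+2}$. Hence $T^*\subseteq D_l$ for all $l$.

Conversely, (5) and monotonicity give $D_0\supseteq D_2\supseteq D_4\supseteq\cdots$, and $D_{2t+1}=D_{2t}$. The chain is constant from its first repetition on, and it can shrink at most $|P|$ times. So for $l\ge2|P|$ we have $D_l=D_{l+2}\subseteq F^2(D_l)$. Thus $D_l$ is a two-step stopping set contained in $P$, and $D_l=T^*$. ■

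The set $T^*$ depends only on $P$ and on the Tanner graph. Hence so does the set of entries that the IPA recovers, which is [7, Thm. 1].

In [7], a set $T$ is called *termatiko* if the IPA outputs $\mathbf 0$ when $A$ is binary and $\mathbf x$ is the indicator vector $\mathbf 1_T$. The next corollary is [7, Thm. 2]. Together with Theorem 2, it also gives both directions of [7, Thm. 3], the statement that the IPA fails exactly when $P$ contains a nonempty termatiko set.

**Corollary 1:** *Let $A$ be binary and $T\subseteq V$. Let $T_1$ be the set of nodes $v\notin T$ with $\mathcal N(v)\subseteq\mathcal N(T)$. Let $T_2$ be the set of nodes of $T$ all of whose neighbors have at least two neighbors in $T$. The following are equivalent:*

1. *$T$ is termatiko;*
2. *$T$ is a two-step stopping set;*
3. *every $c\in\mathcal N(T)$ has a neighbor in $T_1$ or two neighbors in $T_2$.*

*Proof:* For $\mathbf x=\mathbf 1_T$ all bounds are integers, and $\mathbf 0\le\boldsymbol\mu^{(l)}\le\mathbf x$. So $\boldsymbol\mu^{(l)}=\mathbf 0$ exactly when $D_l=T$. By Theorem 2, the output is $\mathbf 0$ exactly when $T^*=T$, which is condition 2.

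Next, $F(T)=T_1\cup T_2$. So condition 2 says that, for every $c\in\mathcal N(T)$ and every neighbor $t\in T$ of $c$, the node $c$ has a neighbor in $T_1\cup T_2$ other than $t$. As $T_1\cap T=\emptyset$ and $T_2\subseteq T$, this is condition 3. ■

We now turn to recovery. Let $S$ be a minimal stopping set of size $k$ with $P\subseteq S$. For binary regular matrices with $d_v\ge2$, the following two claims are made in [4].

**Claim A [4, Thm. 2]:** *The IPA recovers $\mathbf x$ if $|P|\le k-2$ and $\mathcal N(S)$ contains a zero node $c^*$.*

**Claim B [4, Thm. 3]:** *The IPA recovers $\mathbf x$ if $|P|\le k-1$, all nodes of $\mathcal N(S)$ are nonzero, and there is a node $c^*\in\mathcal N(S)$ for which $Q=\mathcal N(c^*)\cap S$ satisfies:*

1. *$Q\subseteq P$, and no two nodes of $Q$ have a common neighbor other than $c^*$;*
2. *no node of $\mathcal N(Q)$ has a neighbor in $P\setminus Q$.*

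The wording of [4, Thm. 3] also admits a stricter reading, in which all measurement nodes of the graph and all neighbors of $c^*$ must be nonzero. We have stated the weaker hypotheses, so our positive result covers both readings. The counterexample in Section V meets the stricter hypotheses.

The two claims have a common source, which the following definition isolates.

**Definition 3:** *A variable node $v$ is pinned if $v\notin F(P)$, that is, if some neighbor of $v$ has no nonzero neighbor other than $v$.*

By (3), the pinned nodes are those whose first upper bound is exact. Every neighbor of a zero measurement node is pinned.

**Theorem 3:** *Let $S$ be a minimal stopping set containing $P$, and let $c^*\in\mathcal N(S)$ have only pinned neighbors. If $F(P\setminus\mathcal N(c^*))\subseteq S$, then the IPA recovers $\mathbf x$ by iteration $2|P|$.*

*Proof:* Let $T\subseteq P$ be a two-step stopping set, and put $U=F(T)$. Then $T\subseteq F(U)$, so $T\cup U\subseteq F(T\cup U)$ and $T\cup U$ is a stopping set.

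Since $U\subseteq F(P)$, no node of $U$ is pinned, so $c^*$ has no neighbor in $U$. Since $T\subseteq F(U)$, it has no neighbor in $T$ either. Hence $T\subseteq P\setminus\mathcal N(c^*)$, and the hypothesis gives $U\subseteq S$.

Thus $T\cup U$ is a stopping set inside $S$ that misses the neighbors of $c^*$. By minimality it is empty, and Theorem 2 applies. ■

**Corollary 2:** *Suppose that every variable node outside $S$ is adjacent to a zero measurement node. Then Claim A holds for every non-negative matrix, and Claim B holds for every non-negative matrix whose variable nodes have degree at least two.*

*Proof:* All nodes outside $S$ are pinned, so $F(P\setminus\mathcal N(c^*))\subseteq F(P)\subseteq S$. By Theorem 3, it remains to check that the neighbors of $c^*$ in $S$ are pinned. In Claim A this holds because $c^*$ is zero. In Claim B, each $v\in Q$ has a neighbor $c\ne c^*$, and by conditions 1 and 2 the only nonzero neighbor of $c$ is $v$. ■

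The added hypothesis holds for all signals supported in $S$ if every variable node outside $S$ has a neighbor outside $\mathcal N(S)$. In particular, it holds when $V=S$, the situation tacitly treated by the proofs in [4]. If all measurements in the graph are nonzero, the added hypothesis forces $V=S$. Theorem 3 itself has no such restriction, since it does not require a zero measurement.

**Example 1:** Take the vertices $0,\dots,6$ of a 7-cycle as measurement nodes and its edges as variable nodes. The seven edges form a minimal stopping set $S$. The support $P=\{60,01,23,45\}$ meets the conditions of Claim B with $c^*=0$, and (3) gives
$$U_1=\{12,34,56\},\quad D_2=\{23,45\},\quad U_3=\{34\},\quad D_4=\emptyset .$$
Now add the chord $25$ as an eighth variable node, with value zero. The conditions of Claim B are unchanged. But now $F(\{23,45\})=\{34,25\}$ and $F(\{34,25\})=\{23,45\}$, so the IPA fails.

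## V. A Regular Counterexample

The matrix with the chord in Example 1 has unequal row weights, whereas [4] considers regular matrices. The next result removes this objection. That Claim A is false was first shown in [6], by a matrix with two equal columns.

**Theorem 4:** *Claims A and B are both false for a binary $(3,4)$-regular $18\times24$ matrix whose Tanner graph has no 4-cycles. Claim B is false even under the stricter reading of its hypotheses.*

*Proof:* Label the measurement nodes by the digits `0`–`9` and the letters `a`–`h`. Name each variable node by its three neighbors, as follows.

| Set | Variable nodes |
|---|---|
| $Q$ | `0ab` `0cd` `0ef` `0gh` |
| $R$ | `123` `456` `789` |
| $Z$ | `bc1` `de2` `fg3` `h48` `a59` `a67` |
| $R'$ | `147` `258` `369` |
| remaining nodes | `ac2` `ce3` `eg4` `bg5` `bd7` `df8` `fh9` `h16` |

Each symbol occurs four times, and no pair of symbols occurs twice. So the matrix is $(3,4)$-regular and has no 4-cycles.

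Let $S=Q\cup R\cup Z$, so that $k=13$. The node `0` has four neighbors in $S$, the node `a` has three, and every other measurement node has exactly two. Hence $S$ is a stopping set. If a measurement node has exactly two neighbors in $S$, then a stopping subset of $S$ contains both or neither. Such measurement nodes link consecutive members of the list

`0ab`, `bc1`, `0cd`, `de2`, `0ef`, `fg3`, `0gh`, `h48`, `456`, `a59`, `789`, `a67`,

and they also link `123` to `bc1`. Therefore $S$ is minimal.

The sets $R$ and $R'$ are the rows and the columns of a $3\times3$ grid. Hence $R'\subseteq F(R)$ and $R\subseteq F(R')$, so $R\subseteq F^2(R)$. By Theorem 2, the IPA fails whenever $P\supseteq R$.

For Claim A, take $P=R$. Then $|P|=3\le k-2$, and the node `0` is a zero node of $\mathcal N(S)$.

For Claim B, take $P=Q\cup R$, and let $c^*$ be the node `0`. Then $|P|=7\le k-1$, and all 18 measurements are nonzero. The neighbors of $c^*$ in the whole graph are the four nodes of $Q$. They are nonzero, and no two of them share a neighbor other than $c^*$. Finally, $\mathcal N(Q)$ consists of `0` and the letters, none of which is adjacent to $P\setminus Q=R$. All the hypotheses hold, and the IPA fails. ■

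The failure can also be checked without Theorem 2. Since $A\mathbf 1_{Q\cup R}=A\mathbf 1_{Q\cup R'}$, two different signals of the same sparsity have the same measurements. The lower bounds of the IPA are valid for both signals, so they stay zero on $R$.

## VI. Conclusion and Discussion

For non-negative signals and matrices with noise-free measurements, exact recovery by the IPA is decided by the recursion $D\mapsto P\cap F^2(D)$. Stopping sets satisfy $T\subseteq F(T)$, while termatiko sets are exactly the sets with $T\subseteq F^2(T)$. The failure theorem of [4] and the characterization of [7] follow from this recursion without a reduction to the binary case or a comparison of two runs.

The recursion also explains the error in the recovery theorems of [4]. The upper bounds that sustain a failure may belong to zero nodes outside the stopping set, as observed in [7]. Once such nodes are excluded, both theorems are cases of Theorem 3. Noisy measurements, and convergence in the limit for weighted matrices, depend on the sizes of the errors as well as their supports and are not analyzed here.

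## References

[1] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[2] V. Chandar, D. Shah, and G. W. Wornell, "A simple message-passing algorithm for compressed sensing," in *Proc. IEEE Int. Symp. Inf. Theory*, 2010, pp. 1968–1972; arXiv:1001.4110.

[3] Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, and A. Kabbani, "Counter braids: A novel counter architecture for per-flow measurement," in *Proc. ACM SIGMETRICS*, 2008.

[4] V. Ravanmehr, L. Danjean, B. Vasić, and D. Declercq, "Interval-passing algorithm for non-negative measurement matrices: Performance and reconstruction analysis," *IEEE J. Emerg. Sel. Topics Circuits Syst.*, vol. 2, no. 3, pp. 424–432, 2012.

[5] A. R. Krishnan, S. Sankararaman, and B. Vasić, "Graph-based iterative reconstruction of sparse signals for compressed sensing," in *Proc. 10th Int. Conf. Telecommun. Modern Satell., Cable Broadcast. Services*, 2011, pp. 133–137.

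[6] Y. Yakimenka and E. Rosnes, "On failing sets of the interval-passing algorithm for compressed sensing," in *Proc. 54th Allerton Conf. Commun., Control, Comput.*, 2016, pp. 306–311; arXiv:1607.05001.

[7] Y. Yakimenka and E. Rosnes, "Failure analysis of the interval-passing algorithm for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1806.05110.

[8] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, pp. 1570–1579, 2002.
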